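# Exact Geodesic Pullback on General Manifolds: A Local 3d Threshold for Smooth Encoders with Lipschitz Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Pullback methods for flow matching encode two data points, join the codes by a latent geodesic, and decode. To recover the true geodesics, they ask the encoder to be an isometry onto a convex part of a symmetric space. This is possible only if the data manifold is itself locally symmetric. We drop that requirement and determine, to leading order, the latent dimension needed locally by a smooth encoder with a Lipschitz decoder.

On a compact subset of a chart of any complete Riemannian $d$-manifold, every complete latent manifold of dimension $3d$ reproduces geodesics exactly, for endpoints bounded away from each other's cut locus. Dimension $4d+3$ suffices on arbitrary compact sets. The constant $3$ is optimal. For an open dense set of metrics, every such model with a homogeneous latent manifold of dimension below $3d-O(\log d)$ makes errors of order $s^2$ on some geodesics of arbitrarily small length $s$. Straight lines in a chart already achieve that order. For barycenters of $k+1$ points, the corresponding threshold is within $12k^3$ of $(2k+1)d$ for infinitely many $d$.

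## 1. Introduction

Trajectory inference asks how a population moved between the times at which it was observed. Flow matching (Lipman et al., 2023) fits a velocity field to curves that join samples from successive snapshots. When the data lie on a manifold $D$, the natural curves are geodesics (Chen & Lipman, 2024), and these rarely have a closed form.

Pullback methods borrow the geodesics of a simpler latent manifold $M$ (Diepeveen, 2024; de Kruiff et al., 2024). They seek an encoder $F$ and a decoder $G$ such that
$$G\big(\gamma^M_{F(x),F(y)}(t)\big)=\gamma^D_{x,y}(t),\qquad 0\le t\le1. \tag{1}$$
GCL-FM (Anonymous, n.d.), the starting point of this work, trains $F$ to preserve distances and to have a geodesically convex image in a symmetric space. It bounds Lipschitz constants for robustness, and it enforces consistency on simplices spanned by $k+1$ codes. It leaves the choice of $M$ open.

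An encoder that meets these goals makes $D$ locally symmetric. On a general manifold they cannot all be met, whatever the latent dimension. Equation (1), however, asks for neither an isometry nor a convex image. We therefore ask whether (1) can hold on a general manifold with a Lipschitz decoder, and what this requires of $M$. For smooth encoders and generic metrics, the deciding quantity turns out to be the dimension of $M$.

*Table 1. Latent dimension $N$ for (1) with a Lipschitz decoder, where $d=\dim D$. Pairs are kept away from the cut locus.*

| Data | Encoder | Latent manifold | Result |
|---|---|---|---|
| Compact set in a chart, any metric | smooth | any complete | $3d$ suffices |
| Any compact set, any metric | smooth | any complete | $4d+3$ suffices |
| Open set, generic metric | smooth | homogeneous | $N\ge3d-O(\log d)$ |
| Open set, no zero sectional curvature | Lipschitz | $\mathbb R^N$ | $N\ge2d-1$ |
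| Open set, $d=2^j$ | smooth, shared by all metrics | $\mathbb R^N$ | $N\ge 3d$ |

**Our contributions** are the following.

(1.) We construct exact models of dimension $3d$ on compact subsets of charts, away from cut pairs (Theorem 4.2). For absolutely continuous data on any complete manifold, they reproduce the conditional paths of Riemannian flow matching with probability arbitrarily close to one, provided the coupling avoids cut pairs (Corollary 4.3).

(2.) We prove that a generic metric needs $3d-O(\log d)$ dimensions (Theorem 4.5). The smooth encoder and the homogeneous latent manifold may both be chosen to suit the metric. The bound applies as soon as the model improves on the order of error of a coordinate chart.

(3.) We extend both bounds to $k$-simplices, where they match to leading order for infinitely many $d$. On balls in Hadamard manifolds, we also show that $O_k(d)$ random features give Lipschitz constants with no explicit dependence on $d$.

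## 2. Related Works

**Geometric Generative Models.** Kapuśniak et al. (2024) and Sun et al. (2025) approximate the geodesics of a learned metric with a separate network. Pullback methods avoid that step by restricting the metric. For a richer pullback metric, Brinkmann et al. (2026) return to numerical energy minimization. We know of no earlier dimension bound for (1) on a general manifold.

**Regular Embeddings.** A map is $m$-regular if it sends any $m$ distinct points to linearly independent vectors. Buczyński et al. (2019) construct such maps by projecting a Veronese map and shrinking the domain. Our encoders use their construction, and the numbers $3d$ and $(2k+1)(d+1)$ have counterparts there. We add a Lipschitz estimate for the decoder, valid for curved data and latent manifolds.

Topological lower bounds for regular and totally skew maps are due to Chisholm (1979), Ghomi & Tabachnikov (2008), and Frick & Harrison (2023), among others. Those bounds forbid incidences between chords or tangent spaces. They do not apply to (1), since latent geodesics may cross whenever the data geodesics do. On a flat domain, $N=d$ is enough. Our lower bound shows that the crossings forced by topology impose an overdetermined differential system on the metric. Its last step counts jets, as in the non-embedding theorems of Gromov & Rokhlin (1970).

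**Moment Encodings.** Amir et al. (2023) prove that few moments determine a finitely supported measure, and that smooth moments cannot determine it in a Lipschitz way in Wasserstein distance. We recover only the barycenter, for which Kergin interpolation gives a Lipschitz bound. Obtaining a stable decoder from a lower bound on normalized secants is a standard idea in compressive learning (Gribonval et al., 2021).

## 3. Preliminaries

Throughout, $(D,g)$ is a complete connected Riemannian $d$-manifold. It is smoothly embedded in an ambient space $\mathbb R^p$, not necessarily isometrically. The latent manifold $M$ is complete, connected, and $N$-dimensional. Smooth means $C^\infty$.

### 3.1. Riemannian Flow Matching

We call $(x,y)$ a *cut pair* if $y$ lies in the cut locus $\operatorname{Cut}(x)$. Every other pair is joined by a unique minimizing geodesic $\gamma_{x,y}:[0,1]\to D$. Riemannian flow matching samples $(x,y)$ from a coupling $\pi$ of two distributions. It then regresses the velocity $\dot\gamma_{x,y}(t)$ on the time $t$ and the position $\gamma_{x,y}(t)$.

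### 3.2. Barycenters and Geodesic Simplices

A *$k$-configuration* $c=(x_0,\dots,x_k;w)$ consists of $k+1$ vertices and a probability vector $w$. Write $\mu_c=\sum_iw_i\delta_{x_i}$. We call $c$ *regular* if three conditions hold:

- The function $\sum_iw_i\,d_D(\cdot,x_i)^2$ has a unique minimizer $b_D(c)$.
- No vertex lies in the cut locus of $b_D(c)$.
- The Hessian of this function at $b_D(c)$ is positive definite.

All configurations in a Hadamard manifold, or in a sufficiently small ball, are regular (Karcher, 1977). If $(x,y)$ is not a cut pair, then $(x,y;1-t,t)$ is regular with barycenter $\gamma_{x,y}(t)$. The Hessian condition here follows from positivity of the index form.

The *simplex* $\Delta(c)$ of a small configuration is the set of barycenters obtained by varying $w$. These barycentric simplices agree with the tangent-space simplices of GCL-FM when $k=1$ or the manifold is Euclidean.

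If $z,z'$ are within $O(s)$ of the origin of normal coordinates, then $\log_zz'=z'-z+O(s^3)$. Hence, for vertices within $O(s)$ of the origin and uniformly in $w$,
$$b_D(c)=\sum_iw_ix_i+O(s^3). \tag{2}$$
The same notation applies to $M$. We write $Fc$ for the configuration with vertices $F(x_i)$ and weights $w$.

## 4. Method

We first construct exact models and then show that their dimension is nearly minimal. All proofs are in Appendix A.

### 4.1. Exact Pullback with Autoencoders

**Definition 4.1.** An *autoencoder* on $K\subset D$ consists of a map $F$ from a neighborhood of $K$ to $M$ and a Lipschitz map $G:M\to\mathbb R^p$, with $G(F(x))=x$ on $K$. It is *exact* on a set $\mathcal C$ of regular configurations if, for every $c\in\mathcal C$, the configuration $Fc$ is regular and
$$G(b_M(Fc))=b_D(c).$$

For $k=1$ this is (1).

**Theorem 4.2 (Sufficient dimension).** *Let $K\subset D$ be compact and $k\ge1$. Assume one of the following.*

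*(a) $N\ge(2k+2)(d+1)-1$.*

*(b) A neighborhood of $K$ embeds smoothly in $\mathbb R^n$, and $N\ge(2k+1)(n+1)$.*

*(c) A neighborhood of $K$ embeds smoothly in $\mathbb R^n$, $k=1$, and $N\ge3n$.*

*Then there is a smooth $F:D\to M$ with the following property. For every complete metric on $D$ and every compact set $\mathcal C$ of regular $k$-configurations with vertices in $K$, some Lipschitz decoder $G$ makes $(F,G)$ an autoencoder on $K$ that is exact on $\mathcal C$.*

If $K$ lies in a chart, we may take $n=d$. Only the vertices must lie in $K$, and the geodesics may leave it. The complement of the cut locus of a point is a chart of full measure, which gives the next result.

**Corollary 4.3 (Flow matching).** *Let $\pi$ couple two absolutely continuous distributions on $D$ and give zero mass to cut pairs. Let $N\ge3d$ and $\epsilon>0$. There are a smooth $F$ and a Lipschitz $G$ such that, with $\pi$-probability at least $1-\epsilon$, equation (1) holds for all $t$. If $D$ is Hadamard and the supports are compact, we may take $\epsilon=0$.*

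The law of the decoded paths, and hence that of the regression data for flow matching, is then within $\epsilon$ of the true law in total variation. The hypothesis covers independent couplings. It also covers quadratic optimal couplings of compactly supported distributions (Cordero-Erausquin et al., 2001).

### 4.2. The Latent Dimension Is Nearly Optimal

For the lower bound we ask much less than exactness. Define
$$\operatorname{err}(c)=\operatorname{dist}\big(G(b_M(Fc)),\,\Delta(c)\big).$$
For $k=1$ this is the distance from the decoded point to the geodesic segment, so errors in timing are not counted. By (2), every autoencoder on an open set with a smooth encoder has $\operatorname{err}(c)=O(\operatorname{diam}(c)^2)$ locally. This includes a coordinate chart, for which $N=d$.

**Definition 4.4.** An autoencoder is *second-order accurate at $x$* if $\operatorname{err}(c)=o(\operatorname{diam}(c)^2)$ as all vertices of the $k$-configuration $c$ tend to $x$.

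Call a symmetric matrix *$k$-split* if it has at most $k$ positive and at most $k$ negative eigenvalues. Let $\nu_k(q)$ be the least $n$ for which some linear map $\operatorname{Sym}^2\mathbb R^q\to\mathbb R^n$ annihilates no nonzero $k$-split matrix. For $d>4k^2$, put
$$N_*(d,k)=\min\big\{d+\nu_k(d-4k^2),\ (2k+1)(d-3k-1)\big\}.$$

**Theorem 4.5 (Necessary dimension).** *Let $d>4k^2$. There is a nonzero polynomial $P[g]$ in the coefficients of a metric and finitely many of their partial derivatives, depending only on $d$ and $k$, with the following property.*

*Let $U$ be a coordinate patch of $D$, and let $M$ be a homogeneous Riemannian manifold of dimension $N<N_*(d,k)$. Then every autoencoder on $U$ with a smooth encoder fails to be second-order accurate on an open dense subset of $\{x\in U:P[g](x)\ne0\}$.*

*Moreover,*
$$N_*(d,1)\ge3d-6\lceil\log_2d\rceil-7\qquad\text{for all }d\ge6, \tag{3}$$
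$$N_*(d,k)\ge(2k+1)d-12k^3\qquad\text{for }d=2^j+4k^2+2k-1,\quad 2^j\ge2k-1. \tag{4}$$

We call $g$ *generic* on $U$ if $P[g]$ is not identically zero there. This condition is open and dense in the $C^\infty$ topology, because a finite jet at one point can be perturbed freely.

Homogeneous manifolds include all symmetric spaces and all Lie groups with left-invariant metrics. Some restriction on $M$ is needed, since $M=D$ is always exact.

As an example, take a generic metric on a small ball of dimension $d=69$. With fewer than $195$ latent dimensions, no smooth encoder into a symmetric space with a Lipschitz decoder improves on quadratic error. With $207$ dimensions, a Euclidean latent space gives error zero.

### 4.3. Other Classes of Encoders

A weaker bound holds for every metric and for nonsmooth encoders. The *rank* of a geodesic segment is the dimension of its space of parallel Jacobi fields.

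**Proposition 4.6.** *Let $M=\mathbb R^N$, and let $F$ and $G$ be Lipschitz. Suppose (1) holds on an open set of non-cut pairs with $x\ne y$. Then $N\ge2d-\operatorname{rank}\gamma_{x,y}$ for every pair in that set. In particular, $N\ge2d-1$ if the set is nonempty and $D$ has no zero sectional curvature.*

The encoder of Theorem 4.2 serves all metrics at once. For such encoders, $3d$ can be exactly optimal, and global topology can raise the threshold to about $4d$.

**Proposition 4.7.** *Let $k=1$, and let the smooth map $F:D\to\mathbb R^N$ have the property stated in Theorem 4.2.*

*(i) If $K$ has nonempty interior and $d$ is a power of two, then $N\ge3d$.*

*(ii) If $K=D=\mathbb{RP}^d$ and $d=2^j+1$ with $j\ge1$, then $N\ge4d-5$.*

### 4.4. Robustness Against Latent Noise

The Lipschitz constants in Theorem 4.2 come from compactness. They can be controlled at the cost of a constant factor in the dimension. Put
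$$V(x)=\big(x,x^{\otimes2},\dots,x^{\otimes(2k+1)}\big).$$
Below, $C_k$ denotes constants that depend only on $k$, and derivatives carry operator norms.

**Proposition 4.8.** *Let $D$ be Hadamard, let $K$ be the closed ball of radius $r$ about $o$, and set*
$$H=\max_{1\le j\le2k+1}\ \sup_{b\in K,\ |v|\le r}r^{j-1}\big\|\mathrm D^j(\log_b\circ\exp_o)(v)\big\|.$$
*Let $\Lambda$ have $N\ge C_kd$ rows and independent $\mathcal N(0,1/N)$ entries, and put $F(x)=r\Lambda V(r^{-1}\log_ox)$. With probability at least $1-2e^{-d}$, the map $F$ is $C_k$-Lipschitz on $K$ and has a $C_kH$-Lipschitz decoder $G:\mathbb R^N\to(K,d_D)$ that is exact on all $k$-configurations in $K$.*

A latent error of size $\eta$ therefore moves the decoded point by at most $C_kH\eta$.

## 5. Conclusion and Limitation

Away from cut pairs, latent geodesics can reproduce the geodesics of any complete Riemannian manifold on compact sets, once isometry and convexity of the encoded data are given up. For smooth encoders, Lipschitz decoders and generic metrics, the local cost is $3d-O(\log d)$ dimensions. Replacing Euclidean space by another homogeneous latent manifold can save at most $O(\log d)$ of them.

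Several gaps remain:

- The polynomial $P$ is not explicit. For a particular manifold such as the sphere, or for merely Lipschitz encoders, we have only Proposition 4.6.
- On a whole closed manifold, with an encoder adapted to a generic metric, the leading constant lies between $3$ and $4$.
- For $k\ge2$, the bounds match only along the dimensions in (4).
- We prove that decoders exist, and do not bound the cost of learning them.
- Corollary 4.3 concerns conditional paths. It does not assert that the marginal ODE in latent space is well posed.

## References

Ambrose, W. and Singer, I. M. On homogeneous Riemannian manifolds. *Duke Math. J.*, 25, 1958.

Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

Anonymous. Flow matching on general manifolds via pulling back geodesic convex latent manifolds. ICML submission, n.d.

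Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Brinkmann, H., Ng, L., Batzolis, G., Girolami, M., Schönlieb, C.-B., and Diepeveen, W. Beyond unimodal bases: Pullback geometry for multimodal data. arXiv:2610.00708, 2026.

Buczyński, J., Januszkiewicz, T., Jelisiejew, J., and Michałek, M. Constructions of $k$-regular maps using finite local schemes. *J. Eur. Math. Soc.*, 21, 2019.

Chen, R. T. Q. and Lipman, Y. Flow matching on general geometries. In *ICLR*, 2024.

Chisholm, M. E. $k$-regular mappings of $2^n$-dimensional Euclidean space. *Proc. Amer. Math. Soc.*, 74, 1979.

Cordero-Erausquin, D., McCann, R. J., and Schmuckenschläger, M. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 146, 2001.

Davis, D. M. A strong non-immersion theorem for real projective spaces. *Ann. of Math.*, 120, 1984.

de Kruiff, F., Bekkers, E., Öktem, O., Schönlieb, C.-B., and Diepeveen, W. Pullback flow matching on data manifolds. arXiv:2410.04543, 2024.

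Diepeveen, W. Pulling back symmetric Riemannian geometry for data analysis. arXiv:2403.06612, 2024.

Frick, F. and Harrison, M. On inscribed trapezoids and affinely 3-regular maps. 2023.

Ghomi, M. and Tabachnikov, S. Totally skew embeddings of manifolds. *Math. Z.*, 258, 2008.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

Gribonval, R., Blanchard, G., Keriven, N., and Traonmilin, Y. Compressive statistical learning with random feature moments. *Math. Stat. Learn.*, 3, 2021.

Gromov, M. and Rokhlin, V. Embeddings and immersions in Riemannian geometry. *Russian Math. Surveys*, 25, 1970.

Hopf, H. Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume. *Vierteljschr. Naturforsch. Ges. Zürich*, 85, 1940.

Kapuśniak, K., et al. Metric flow matching for smooth interpolations on the data manifold. In *NeurIPS*, 2024.

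Karcher, H. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30, 1977.

Kergin, P. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 29, 1980.

Lang, U. and Schroeder, V. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.*, 7, 1997.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. In *ICLR*, 2023.

Micchelli, C. A. and Milman, P. A formula for Kergin interpolation in $\mathbb R^k$. *J. Approx. Theory*, 29, 1980.

Nash, J. Real algebraic manifolds. *Ann. of Math.*, 56, 1952.

Norfolk, Z. A local condition for totally skew embeddings. Preprint, 2024.

Sun, X., et al. Geometry-aware generative autoencoders for warped Riemannian metric learning and generative modeling on data manifolds. In *AISTATS*, 2025.

## A. Proofs for Theoretical Results

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998).

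- Closure preserves dimension, and semialgebraic maps do not increase it.
- The dimension of a family is at most that of its base plus that of its largest fiber.
- A set of positive codimension lies in the zero set of a nonzero polynomial.
- A family of nonempty sets has a semialgebraic selection.
- The domain of a semialgebraic map splits into finitely many smooth semialgebraic submanifolds, called strata, on which the map is smooth.

### A.1. Proof for Theorem 4.2 and Corollary 4.3

Put $m=2k+2$. Call a signed measure *balanced* if it has total mass zero and is supported on at most $m$ points. Each difference $\mu_c-\mu_{c'}$ is balanced. We write $\sigma(h)=\int h\,d\sigma$ and give the values of $V$ the Hilbert–Schmidt norm.

**Lemma A.1.** *If $\sigma$ is balanced on the closed unit ball $B\subset\mathbb R^n$ and $h$ is smooth, then*
$$|\sigma(h)|\le C_k\max_{1\le j<m}\sup_B\|\mathrm D^jh\|\cdot|\sigma(V)|.$$

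*Proof.* Let $\sigma$ be supported on $x_1,\dots,x_m$. The Kergin polynomial
$$\mathcal Kh(x)=h(x_1)+\sum_{j=1}^{m-1}\int_{\Sigma_j}\mathrm D^jh\Big(\sum_{i=1}^{j+1}t_ix_i\Big)[x-x_1,\dots,x-x_j]\,dt \tag{5}$$
agrees with $h$ at every $x_i$ (Kergin, 1980; Micchelli & Milman, 1980). Here $\Sigma_j$ is the standard simplex, of volume $1/j!$. Thus $\sigma(h)=\sigma(\mathcal Kh)$, and the constant term integrates to zero.

Restrict $\mathcal Kh$ to the span of the $x_i$, which has dimension at most $m$. By (5), its nonconstant coefficient tensors there have Hilbert–Schmidt norm at most $C_k\max_j\sup_B\|\mathrm D^jh\|$. Cauchy–Schwarz gives the claim. For vector-valued $h$, first pair with a unit vector. □

**Lemma A.2.** *Under (a), (b) or (c), there are a compactly supported smooth $f:D\to\mathbb R^N$, a compact neighborhood $K'$ of $K$, and a constant $C$ such that*
$$|\sigma(h)|\le C\|h\|_{C^{m-1}(K')}\,|\sigma(f)| \tag{6}$$
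*for all smooth $h$ and all balanced $\sigma$ on $K$.*

*Proof.* We will embed a neighborhood of $K$ in a Euclidean unit ball by a map $\iota$, and find a linear map $\Lambda$ to $\mathbb R^N$ and $\kappa>0$ with
$$|\Lambda\sigma(V)|\ge\kappa|\sigma(V)|\quad\text{for all balanced }\sigma\text{ on }\iota(K). \tag{7}$$
This suffices. A cutoff and a tubular neighborhood extend $h\circ\iota^{-1}$ from $\iota(K)$ to the ball, with $C^{m-1}$ norm at most $C\|h\|_{C^{m-1}(K')}$. Lemma A.1 then gives (6) for $f=\Lambda V\circ\iota$, multiplied by a cutoff equal to one on $K$.

Let $Z$ be a closed semialgebraic cone of dimension at most $N$. Then almost every $\Lambda$ has no zero on $Z\setminus\{0\}$. Indeed, the unit vectors of $Z$ form a set of dimension at most $N-1$, and for each of them $\Lambda v=0$ imposes $N$ independent conditions on $\Lambda$. We apply this to a different cone in each case.

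*Case (a).* A compact neighborhood of $K$ with smooth boundary embeds in a closed $d$-manifold, namely its double. By Nash (1952), this manifold is diffeomorphic to a compact smooth semialgebraic submanifold of a Euclidean ball. Let $Z$ be the closure of the set of vectors $\sigma(V)$ with $\sigma$ balanced on that submanifold. Its dimension is at most $md+m-1\le N$. Compactness of its set of unit vectors gives (7).

*Case (b).* Let $Z$ be the closure of
$$\Big\{\sum_{i=1}^{m-1}a_iV(x_i):a_i\in\mathbb R,\ x_i\in\mathbb R^n\Big\}.$$
Its dimension is at most $(m-1)(n+1)\le N$. Choose $\Lambda$ as above. We claim that (7) holds on a small ball about $0$. We can then scale $\iota$ so that $\iota(K)$ lies in that ball.

If the claim fails, there are balanced $\sigma_l$ with supports shrinking to $0$ such that
$$\sigma_l(V)\to v,\qquad|v|=1,\qquad\Lambda v=0. \tag{8}$$
Translate $\sigma_l$ so that one atom is at $0$. Since the total mass is zero, this changes $\sigma_l(V)$ by a linear map that tends to the identity. The translated moment vectors lie in $Z$, so $v\in Z$. This contradicts the choice of $\Lambda$.

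*Case (c).* Now $m=4$. We argue as in (b), with $Z$ the closure of
$$\{(u,\ a\otimes b+b\otimes a,\ a^{\otimes3})\}\ \cup\ \{(u,Q,0):Q\text{ symmetric},\ \operatorname{rank}Q\le2\}.$$
This is a cone of dimension at most $3n$. We must show that it contains every limit $v=(u,Q,T)$ as in (8).

By (5), the Kergin polynomials of $h$ converge to its cubic Taylor polynomial at $0$. So $\sigma_l$ converges on polynomials to a functional $\ell$ with moments $u,Q,T$ in degrees $1,2,3$ and zero moments in all other degrees. The bilinear form $\ell(h_1h_2)$ is a limit of forms of rank at most four, so it has rank at most four. In each of the three lists below, its Gram matrix is block anti-triangular with invertible anti-diagonal blocks.

- Suppose $T$, viewed as a pairing of linear with quadratic forms, has rank at least two. Choose linear $y_1,y_2$ and quadratic $q_1,q_2$ with $\ell(y_iq_j)=\delta_{ij}$. The list $1,y_1,y_2,q_1,q_2,y_1q_1$ gives rank six, which is impossible. Hence $T=a^{\otimes3}$ for some $a$.
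- If $a\ne0$, choose a linear form $y$ with $y(a)=1$. A linear form $z$ with $z(a)=0$ and $\ell(z^2)\ne0$ would give rank five on $1,y,z,y^2,y^3$. So $Q$ vanishes on the annihilator of $a$, which means $Q=a\otimes b+b\otimes a$.
- If $a=0$ and $Q$ has rank $\rho\ge1$, choose linear forms $y_1,\dots,y_\rho$ on which $Q$ is diagonal and nondegenerate. The list $1,y_1,\dots,y_\rho,y_1^2$ gives rank $\rho+2$. Hence $\rho\le2$.

In all cases $v\in Z$. □

*Proof of Theorem 4.2.* We compare both the latent distance and the data distance with $|\sigma(f)|$, where $\sigma=\mu_c-\mu_{c'}$.

**Step 1: the encoder.** Fix $o\in M$ and put $F=\exp_o(\varepsilon f)$. For small $\varepsilon$, every $Fc$ is regular and has its barycenter within $O(\varepsilon)$ of $o$.

Let $L(z,z')$ denote $\log_zz'$ in normal coordinates at $o$. As $\varepsilon\to0$, the maps $\varepsilon^{-1}L(\varepsilon\zeta,\varepsilon\zeta')$ converge smoothly on bounded sets to $\zeta'-\zeta$. Hence, uniformly for $z=O(\varepsilon)$, the function $f_z=\varepsilon^{-1}L(z,F(\cdot))$ differs from $f$ by a constant plus a term that tends to zero in $C^{m-1}(K')$. By (6), we may fix $\varepsilon$ so that $|\sigma(f_z)|\ge\frac12|\sigma(f)|$ for all balanced $\sigma$ on $K$. None of these choices uses $g$.

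Let $z=b_M(Fc)$ and $z'=b_M(Fc')$. The barycenter equations read $\mu_c(f_z)=0$ and $\mu_{c'}(f_{z'})=0$. Therefore
$$|\sigma(f)|\le2|\sigma(f_z)|=2|\mu_{c'}(f_z-f_{z'})|\le C\,d_M(z,z'). \tag{9}$$

**Step 2: the data barycenters.** Add to $\mathcal C$ all configurations whose vertices coincide at a point of $K$. We claim that
$$d_D(b_D(c),b_D(c'))\le C|\sigma(f)|\qquad\text{for all }c,c'\in\mathcal C. \tag{10}$$
Suppose the ratio of the left side to $|\sigma(f)|$ tends to infinity along a sequence $c_l,c'_l$, with $\sigma_l=\mu_{c_l}-\mu_{c'_l}$. By uniqueness of minimizers, $b_D$ is continuous on $\mathcal C$, hence bounded. So $\sigma_l(f)\to0$. Pass to limits $c,c'\in\mathcal C$. By (6), $\mu_c=\mu_{c'}$, so $c$ and $c'$ have the same barycenter $b$.

No vertex of $c$ or $c'$ lies in $\operatorname{Cut}(b)$, and the set of cut pairs is closed. We can therefore choose a cutoff $\chi$, equal to one near these vertices, such that
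$$h_a(y)=\chi(y)\,\partial_a\,d_D(a,y)^2$$
is jointly smooth for $a$ in a coordinate neighborhood of $b$. The maps $\Phi_l(a)=\mu_{c_l}(h_a)$ converge in $C^1$ near $b$. By regularity of $c$, the limit has an invertible derivative at $b$. Thus
$$|a-a'|\le C|\Phi_l(a)-\Phi_l(a')|$$
on a fixed ball about $b$, for all large $l$.

Take $a=b_D(c_l)$ and $a'=b_D(c'_l)$. The barycenter equations give $\Phi_l(a)=0$ and $\Phi_l(a')=\sigma_l(h_{a'})$. By (6), $|a-a'|\le C|\sigma_l(f)|$. This contradiction proves (10).

**Step 3: the decoder.** By (9) and (10), the rule $b_M(Fc)\mapsto b_D(c)$ is well defined and Lipschitz. Its range is compact in $D$, so it is also Lipschitz into $\mathbb R^p$. Extend each coordinate to $M$ by McShane's formula. The added configurations give $G(F(x))=x$ on $K$. □

*Proof of Corollary 4.3.* Fix $o\in D$. The open set $W=D\setminus\operatorname{Cut}(o)$ has full measure and embeds in $\mathbb R^d$ by $\log_o$. The non-cut pairs in $W\times W$ thus contain a compact set of $\pi$-mass at least $1-\epsilon$. Apply Theorem 4.2(c) to these pairs with all weights. In the Hadamard case, use the product of the two supports. □

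### A.2. Proof for Theorem 4.5

The proof has three parts. Latent simplices that nearly meet constrain the Christoffel symbols of $g$. Enough such constraints force a polynomial identity on the jets of $g$. Finally, topology bounds $\nu_k$ from below.

Let $(F,G)$ be an autoencoder on $U$ with $F$ smooth. Since $G$ is a Lipschitz left inverse, $A=dF$ is injective. In the coordinates of $U$, put $S_{ab}=\nabla^M_{\partial_a}\partial_bF$. For a symmetric tensor $X$, write $S(X)=X^{ab}S_{ab}$ and $\Gamma^g(X)^c=X^{ab}\Gamma^c_{ab}$. The covariant Hessian of $F$ is then
$$\beta=S-A\Gamma^g.$$

**Lemma A.3.** *Suppose $(F,G)$ is second-order accurate at $x$. If $X$ is $k$-split and $S(X)=Au$ at $x$, then $\Gamma^g(X)-u\in\operatorname{range}X$.*

*Proof.* Put $y=u-\Gamma^g(X)$, so that $\beta(X)=Ay$. Write $X=X_+-X_-$, where $X_\pm$ are positive semidefinite, have rank at most $k$, and have ranges in $E=\operatorname{range}X$. Taking linear images of a centered regular simplex in $\mathbb R^k$, choose $v_0^\pm,\dots,v_k^\pm\in E$ with
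$$\sum_iv_i^\pm=0,\qquad\frac1{k+1}\sum_iv_i^\pm\otimes v_i^\pm=X_\pm.$$

Use normal coordinates at $x$ and at $F(x)$. Then $F(v)=Av+\frac12\beta(v\otimes v)+O(|v|^3)$. Let $c_+$ have vertices $sv_i^+$, and let $c_-$ have vertices $sv_i^-+\frac12s^2y$, both with equal weights. By (2),
$$b_M(Fc_+)=\tfrac12s^2\beta(X_+)+O(s^3),\qquad b_M(Fc_-)=\tfrac12s^2\big(Ay+\beta(X_-)\big)+O(s^3).$$
These codes differ by $O(s^3)$, and so do their images under $G$.

Both errors $\operatorname{err}(c_\pm)$ are $o(s^2)$. This includes a configuration of diameter zero, which has error zero. Hence the simplices $\Delta(c_+)$ and $\Delta(c_-)$ come within $o(s^2)$ of each other. By (2), they lie within $O(s^3)$ of $E$ and of $E+\frac12s^2y$, respectively. Dividing by $s^2$ gives $y\in E$. □

**Lemma A.4.** *Let $X_1,\dots,X_r$ be smooth symmetric tensor fields near $0\in\mathbb R^d$ whose ranges at $0$ are nonzero and form a direct sum. Let $y_1,\dots,y_r$ be smooth vector fields. Consider the linear equations*
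$$X_j^{ab}\big(\partial_ag_{bl}-\tfrac12\partial_lg_{ab}\big)-y_j^cg_{cl}=0,\qquad1\le j\le r,\quad1\le l\le d. \tag{11}$$
*The $(n+1)$-jets of symmetric $g$ that satisfy (11) to order $n$ at $0$ form a subspace of codimension at least $\rho\binom{n+d}{d}$, where $\rho=rd-r(r+1)/2$.*

*Proof.* The principal symbol at a covector $\xi$ is the map on symmetric forms
$$h\longmapsto\big(h(X_j\xi,\cdot)-\tfrac12\langle h,X_j\rangle\,\xi\big)_{j\le r}.$$
Choose $\xi$ with all $X_j\xi\ne0$. These $r$ vectors are independent, so the first term has rank $rd-r(r-1)/2$. The second term has rank at most $r$. We can therefore select $\rho$ scalar equations whose symbols $\lambda_1(\xi),\dots,\lambda_\rho(\xi)$ are independent for an open set of $\xi$.

Freeze the principal coefficients of the selected equations at $0$. The resulting operator maps homogeneous $g$ of degree $i+1$ to $\rho$-tuples of homogeneous polynomials of degree $i$. Identify the dual of a space of polynomials with constant-coefficient differential operators. The transpose is then
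$$(p_1,\dots,p_\rho)\longmapsto\sum_\alpha p_\alpha(\xi)\lambda_\alpha(\xi).$$
It is injective, so the frozen operator is onto in every degree.

The omitted terms send homogeneous $g$ of degree $i+1$ to terms of order at least $i+1$. Solving degree by degree, we see that the selected equations map $(n+1)$-jets onto the $n$-jets of $\mathbb R^\rho$-valued functions. That space has dimension $\rho\binom{n+d}d$. □

*Proof of the first assertion of Theorem 4.5.* Fix $N$ with $d\le N<N_*$. It suffices to find a polynomial for each such $N$ and take their product. Put $r=2k+1$, so that $\rho=r(d-k-1)$.

**Step 1: selecting crossings without using $g$.** Let $\mathcal S$ be the set of positive semidefinite forms $Q$ on $\mathbb R^d\oplus\operatorname{Sym}^2\mathbb R^d$ that have rank at most $N$ and are definite on $\mathbb R^d$. This set is semialgebraic. An encoder defines a smooth map $U\to\mathcal S$ by
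$$Q_x(u,X)=|Au+S(X)|^2.$$

For $Q\in\mathcal S$, the quotient of $\mathbb R^d\oplus\operatorname{Sym}^2\mathbb R^d$ by $\mathbb R^d+\ker Q$ has dimension at most $N-d<\nu_k(d-4k^2)$. So for every subspace $W\subset\mathbb R^d$ of dimension $d-4k^2$, there are a nonzero $k$-split $X\in\operatorname{Sym}^2W$ and a vector $u$ with $(-u,X)\in\ker Q$.

Apply this $r$ times. Each time, choose $W$ to meet the sum of the earlier ranges only in $0$. This is possible because that sum has dimension at most $2k\cdot2k$. We obtain pairs $(X_j,u_j)$, $1\le j\le r$, with $(-u_j,X_j)\in\ker Q$. The $X_j$ are nonzero and $k$-split, and their ranges form a direct sum.

Choose these pairs as a semialgebraic function $\Psi$ of $Q$. Split $\mathcal S$ into finitely many strata on which $\Psi$ is smooth and each $X_j$ has constant rank. These choices depend only on $d$, $k$ and $N$.

**Step 2: the differential system.** The preimages of the strata are finitely many locally closed sets covering $U$. The union $U_0$ of their interiors is therefore open and dense. On $U_0$, the fields $(X_j,u_j)=\Psi(Q_x)$ are smooth, and $S(X_j)=Au_j$. Put $y_j=\Gamma^g(X_j)$ and
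$$U_1=\{x\in U_0:\ y_j-u_j\in\operatorname{range}X_j\text{ for all }j\}.$$
This set is closed in $U_0$, since the ranks are locally constant. By Lemma A.3, second-order accuracy fails on the open set $U_0\setminus U_1$. It remains to find a nonzero polynomial $P$, independent of $g$, $F$ and $M$, such that $P[g]$ vanishes on the interior of $U_1$.

By the formula for the Christoffel symbols, $g$ satisfies (11) with these $X_j$ and $y_j$. We now count the possible jets of these coefficients at an interior point $x$ of $U_1$.

**Step 3: counting jets.** A homogeneous manifold has a metric connection $\nabla-B$ for which both the tensor $B$ and the Riemann tensor $R$ are parallel (Ambrose & Singer, 1958). By induction, every $\nabla^iR$ is a universal polynomial in $(B,R)$. The same is then true of every Taylor coefficient of the metric in normal coordinates. For a symmetric space one may take $B=0$.

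Use normal coordinates at $F(x)$. The $n$-jet of $Q$ at $x$ is a universal polynomial in $(B,R)$ and the $(n+2)$-jet of $F$. It thus belongs to a fixed semialgebraic set of dimension at most
$$N\binom{n+2+d}{d}+N^3+N^4.$$
It is also the jet of a map into one stratum. Composition with $\Psi$ determines the $n$-jets of all $X_j$ and $u_j$ from it, semialgebraically.

Near $x$, each $y_j-u_j$ is a section of the bundle $\operatorname{range}X_j$, whose rank is at most $2k$. Its $n$-jet therefore lies in the image of multiplication by the $n$-jet of $X_j$. This image is a linear space of dimension at most $2k\binom{n+d}d$.

Consequently, the $n$-jet of $(X_j,y_j)_{j\le r}$ lies in a fixed semialgebraic set $\mathcal E_n$ with
$$\dim\mathcal E_n\le N\binom{n+2+d}{d}+2kr\binom{n+d}{d}+N^3+N^4.$$
Lemma A.4 applies to every element of $\mathcal E_n$. So the $(n+1)$-jet of $g$ at $x$ lies in a fixed semialgebraic set of codimension at least
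$$(\rho-2kr)\binom{n+d}{d}-N\binom{n+2+d}{d}-N^3-N^4.$$
We have $\rho-2kr=(2k+1)(d-3k-1)>N$, and the ratio of the two binomial coefficients tends to one. The codimension is therefore positive for large $n$. Fix such an $n$, and let $P$ be a nonzero polynomial that vanishes on this set. □

*Proof of (3).* Suppose $\Lambda:\operatorname{Sym}^2\mathbb R^q\to\mathbb R^n$ annihilates no nonzero $1$-split matrix. As in Hopf (1940), the map $[v]\mapsto\Lambda(v\otimes v)$ with $|v|=1$ immerses $\mathbb{RP}^{q-1}$ in $\mathbb R^n$. Indeed, its differential is $w\mapsto\Lambda(v\otimes w+w\otimes v)$.

Davis (1984) proved that $\mathbb{RP}^{2(l+\alpha(l)-1)}$ does not immerse in $\mathbb R^{4l-2\alpha(l)}$, where $\alpha(l)$ is the number of ones in the binary expansion of $l$. For $q\ge2$, put $\lambda=\lceil\log_2q\rceil$ and $l=\lfloor(q-1)/2\rfloor-\lambda+1$. If $l\ge1$, then $\alpha(l)\le\lambda$ and $2(l+\alpha(l)-1)\le q-1$. Hence
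$$\nu_1(q)>4l-2\lambda\ge2q-6\lambda.$$
If $l\le0$, the right side is negative and the bound is trivial. Taking $q=d-4$ gives (3), since the other term in $N_*(d,1)$ is $3d-12$. □

*Proof of (4).* We use Stiefel–Whitney classes in the usual way. If a bundle $\mathcal V$ embeds in the trivial bundle of rank $n$, and $w(\mathcal V)^{-1}$ is nonzero in degree $i$, then
$$n\ge\operatorname{rank}\mathcal V+i. \tag{12}$$

Let $Y\subset(\mathbb{RP}^{q-1})^k$ be the manifold of pairwise orthogonal lines $L_1,\dots,L_k$, and put $\tau_i=w_1(L_i)$. The inner products form a transverse section of $\bigoplus_{i<l}L_i\otimes L_l$ with zero set $Y$. So $Y$ is Poincaré dual to $\Theta=\prod_{i<l}(\tau_i+\tau_l)$. In particular, a polynomial $\phi$ in the $\tau_i$ is nonzero on $Y$ whenever
$$\phi\,\Theta\ne0\quad\text{in }\mathbb F_2[\tau_1,\dots,\tau_k]/(\tau_1^q,\dots,\tau_k^q). \tag{13}$$

Let $\mathcal V$ be the bundle over $Y$ of matrices $\sum_i(a_i\otimes b_i+b_i\otimes a_i)$, where $a_i\in L_i$ and each $b_i$ is orthogonal to all the lines. It has rank $k(q-k)$, and its elements are $k$-split. It therefore embeds in the trivial bundle of rank $\nu_k(q)$. Since $\mathcal V\oplus\bigoplus_{i,l}L_i\otimes L_l\cong\bigoplus_iL_i^{\oplus q}$,
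$$w(\mathcal V)^{-1}=\prod_i(1+\tau_i)^{-q}\prod_{i<l}(1+\tau_i+\tau_l)^2.$$

Take $q=2^j+2k-1\le2^{j+1}$. Then $(1+\tau_i)^{2^{j+1}}=1$, so $(1+\tau_i)^{-q}=(1+\tau_i)^e$ with $e=2^{j+1}-q=q-4k+2$. The part of $w(\mathcal V)^{-1}$ in degree $ke+k(k-1)$ is
$$\phi=(\tau_1\cdots\tau_k)^e\,\Theta^2.$$
The lexicographically leading monomial of $\phi\,\Theta$ is $\prod_i\tau_i^{e+3(k-i)}$. Its exponents are at most $q-k-1$, so (13) holds. By (12),
$$\nu_k(q)\ge k(q-k)+ke+k(k-1)=2kq-4k^2+k.$$

With $q=d-4k^2$, the first term in $N_*$ is at least $(2k+1)d-8k^3-4k^2+k$. The second term equals $(2k+1)d-(2k+1)(3k+1)$. Both are at least $(2k+1)d-12k^3$. □

### A.3. Proof for Proposition 4.6

We differentiate the secant map, as in Terracini's lemma. The rank of a geodesic is upper semicontinuous in its endpoints. By Rademacher's theorem, we may therefore assume that $F$ is differentiable at $x$ and $y$.

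Suppose $dF_x\,a=dF_y\,b$. Let $J_a$ and $J_b$ be the Jacobi fields along $\gamma_{x,y}$ with endpoint values $(a,0)$ and $(0,b)$. Fix $t$, and move $x$ with velocity $ta$ and $y$ with velocity $-(1-t)b$. The code $(1-t)F(x)+tF(y)$ then has velocity zero. Since $G$ is Lipschitz, so does the decoded point. Thus
$$tJ_a(t)=(1-t)J_b(t)\qquad\text{for all }t.$$

Put $W=J_a+J_b$. Then $tW=J_b$, so $W$ and $tW$ are both Jacobi fields. Their Jacobi equations give $2W'=0$, so $W$ is parallel. Its endpoint values are $a$ and $b$. The kernel of $(a,b)\mapsto dF_x\,a-dF_y\,b$ therefore has dimension at most $\operatorname{rank}\gamma_{x,y}$. It also has dimension at least $2d-N$, which proves the bound.

A nonzero parallel Jacobi field normal to a geodesic spans, together with the velocity, a plane of zero curvature. If there are no such planes, the rank is one. □

### A.4. Proof for Proposition 4.7

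Fix an interior point $x$ of $K$. For any chart $\varphi$ at $x$, some complete metric is Euclidean in that chart near $x$. Its Lipschitz decoder gives $|\sigma(\varphi)|\le C|\sigma(F)|$ for all differences $\sigma$ of two-point probability measures near $x$. Every smooth function near $x$ is a difference of components of two charts. Hence $|\sigma(h)|\le C_h|\sigma(F)|$ near $x$ for every smooth $h$.

It follows that a nonzero functional cannot annihilate $F$ if it is a limit of multiples of such $\sigma$ with supports shrinking to $x$. In coordinates, these limits include all functionals
$$h\longmapsto \mathrm Dh(u)+\mathrm D^2h(a,b)+\lambda\,\mathrm D^3h(a,a,a). \tag{14}$$
For $\lambda=0$, use mixed second differences along the surface $x+s_1a+s_2b+s_1s_2u$. For $\lambda\ne0$, scale to $\lambda=1$ and use third differences along the curve $x+sa+s^2b/6+s^3u/6$. In both cases there are two positive and two negative weights.

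(i) Let $a$ range over the tautological line $L$ on $\mathbb{RP}^{d-1}$. The functionals (14) form the bundle $\mathbb R^d\oplus L^{\oplus d}\oplus L^{\otimes3}$, of rank $2d+1$. Evaluation on $F$ embeds it in $\mathbb R^N$. Put $\tau=w_1(L)$. When $d$ is a power of two, the inverse class of this bundle is $(1+\tau)^{-d-1}=(1+\tau)^{-1}$, which is nonzero in degree $d-1$. By (12), $N\ge3d$. The same obstruction occurs for totally skew embeddings (Ghomi & Tabachnikov, 2008; Norfolk, 2024).

(ii) The projectivized tangent bundle of $\mathbb{RP}^d$ is the manifold $Y$ of pairs of orthogonal lines in $\mathbb R^q$, with $q=d+1=2^j+2$. Its tautological line is $L=L_1\otimes L_2$. The functionals (14) with $\lambda=0$ form a bundle over $Y$ isomorphic to $TD\oplus(L\otimes TD)$. This bundle has rank $2d$ and embeds in $\mathbb R^N$.

Since $TD\oplus\mathbb R\cong L_1^{\oplus q}$, its inverse class is
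$$(1+\tau_1)^{-q}(1+\tau_2)^{-q}(1+\tau_1+\tau_2).$$
Here $(1+\tau_i)^{-q}=(1+\tau_i)^{q-4}$, so the part in degree $2q-7$ is $\phi=(\tau_1\tau_2)^{q-4}\Theta$. The product $\phi\,\Theta=(\tau_1\tau_2)^{q-4}(\tau_1^2+\tau_2^2)$ is nonzero, so (13) holds. By (12), $N\ge2d+2q-7=4d-5$. □

### A.5. Proof for Proposition 4.8

Let $T$ be the set of unit vectors that lie in $\bigoplus_{j=1}^{m-1}E^{\otimes j}$ for some subspace $E\subset\mathbb R^d$ of dimension at most $m=2k+2$. It contains every normalized moment vector of a balanced measure.

The projection of a $j$-tensor to $E^{\otimes j}$ has Hilbert–Schmidt norm at most $m^{j/2}$ times the operator norm of the tensor. A standard Gaussian $j$-tensor has expected operator norm $O_j(\sqrt d)$, by a union bound over products of $1/(2j)$-nets of the sphere. So the Gaussian width $\omega(T)$ is at most $C_k\sqrt d$.

Gordon's inequality (Gordon, 1988) and Gaussian concentration give, with probability at least $1-2e^{-d}$,
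$$\sup_{v\in T}\big||\Lambda v|-1\big|\le C\,\frac{\omega(T)+\sqrt d}{\sqrt N}\le\frac12,$$
provided $N\ge C_kd$. We work on this event.

The map $\log_o$ is $1$-Lipschitz, and $V$ is $C_k$-Lipschitz on the unit ball. The upper bound on $|\Lambda v|$, applied to differences of two point masses, shows that $F$ is $C_k$-Lipschitz on $K$.

Let $c,c'$ have barycenters $b,b'\in K$, and put $\sigma=\mu_c-\mu_{c'}$. The function $\frac12\int d_D(\cdot,y)^2\,d\mu_c(y)$ is $1$-strongly convex, and $\mu_{c'}(\log_{b'})=0$. Lemma A.1, applied to $x\mapsto\log_{b'}\exp_o(rx)$, and the lower bound on $|\Lambda v|$ give
$$d_D(b,b')\le|\mu_c(\log_{b'})|=|\sigma(\log_{b'})|\le C_kH\,|\sigma(F)|.$$
The rule $\mu_c(F)\mapsto b_D(c)$ is therefore well defined and $C_kH$-Lipschitz.

A Lipschitz map from a subset of Euclidean space to a complete CAT(0) space extends to the whole space with the same constant (Lang & Schroeder, 1997). Applying this with target $K$ gives $G$. □
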